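# The step size threshold of the extragradient method for infinite families of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahed, Vaezi and Piri analysed the extragradient method for an infinite family of pseudo-monotone equilibrium problems in a uniformly convex and uniformly smooth Banach space $E$. Their steps lie below $\min\{\frac1{2c_1},\frac1{2c_2}\}$, where $c_1,c_2$ are the $\phi$-Lipschitz-type constants. Under their hypotheses on the family, we find the exact step size threshold $\Lambda$ whenever $E$ is infinite-dimensional, and in every dimension when $c_1\le c_2$. Below $\Lambda$, all weak cluster points of the iterates are common solutions, and the Halpern version converges strongly. For each constant step above $\Lambda$ there is a family for which no cluster point of the extragradient iterates is a solution. When $c_1<c_2$, the threshold equals $\frac1{2\sqrt{c_1c_2}}$ precisely in Hilbert spaces, and we determine its order in $L^p$.

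**Keywords:** Equilibrium problem, Extragradient method, Step size, Pseudo-monotone bifunction, Modulus of smoothness.

**2020 Mathematics subject classification:** 47J25, 65K15, 46B20.

## 1. Preliminaries

Throughout, $E\neq\{0\}$ is a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J:E\to E^*$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Following Alber [1], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
This function is strictly convex in $x$, is positive for $x\ne y$, and lies between $(\|x\|-\|y\|)^2$ and $(\|x\|+\|y\|)^2$. It satisfies
$$2\langle z-y,Jx-Jy\rangle=\phi(z,y)+\phi(y,x)-\phi(z,x).\tag{1.1}$$

**Proposition 1.1.** [8] *(i) If $\phi(x^n,y^n)\to0$ and one of the two sequences is bounded, then $\|x^n-y^n\|\to0$.*

*(ii) On a nonempty closed convex set $C$, the function $\phi(\cdot,u)$ has a unique minimizer $P_Cu$, and $\langle z-P_Cu,Ju-JP_Cu\rangle\le0$ for all $z\in C$.*

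Let $K\subset E$ be nonempty, closed and convex. For $f:E\times E\to\mathbb R$, let $S(f;K)$ be the set of $x\in K$ with $f(x,y)\ge0$ for all $y\in K$. We use the conditions of Jahed, Vaezi and Piri [7].

- $A_1$: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- $A_2$: $f(x,z)\le f(x,y)+f(y,z)+c_1\phi(y,x)+c_2\phi(z,y)$ for all $x,y,z$, where $c_1,c_2>0$.
- $A_3$: each $f(\cdot,y)$ is upper semicontinuous.
- $A_4$: each $f(x,\cdot)$ is convex and lower semicontinuous on $K$.

The first two give $f(x,x)=0$. A family $\{f_n\}$ is *admissible with constants $c_1,c_2$* if each member satisfies $A_1$–$A_4$, the set $\Omega=\bigcap_nS(f_n;K)$ is nonempty, and condition (2.1) of [7] holds:

- $A_5$: if $n_1<n_2<\cdots$, $v^k\rightharpoonup v$ and $\limsup_k f_{n_k}(v^k,y)\ge0$ for all $y\in K$, then $v\in\Omega$.

Condition $A_2$ goes back to Mastroeni [10]. Tran, Muu and Nguyen [13] used it to analyse Korpelevich's extragradient method [9] for equilibrium problems, with steps below $\min\{\frac1{2c_1},\frac1{2c_2}\}$. The same restriction is used for finite families in Hilbert spaces [5] and for infinite families in Banach spaces [7]. Line searches avoid the constants [6], and the related notion of relative Lipschitzness [2] has a single constant.

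We ask for the largest step that works for all admissible families in a given space. To our knowledge this has not been considered. The answer depends on
$$\mu(t)=\mu_E(t)=\sup_{y\ne z}\frac{\phi(y+t(z-y),y)}{\phi(z,y)},\qquad 0\le t\le1 .$$
Bounds on this ratio are a special case of the triangle scaling inequalities that Hanzely, Richtárik and Xiao [4] use for accelerated minimization.

**Proposition 1.2.** *The function $\mu$ is a convex increasing homeomorphism of $[0,1]$, with $t^2\le\mu(t)\le t$ and $\mu(st)\le\mu(s)\mu(t)$.*

*Proof.* Each ratio is convex in $t$, with values $0$ and $1$ at the endpoints. For $y=0$ it equals $t^2$. This gives convexity and the two bounds, which imply continuity and strict monotonicity. Applying the definition twice gives the last inequality. □

Define
$$\Lambda=\Lambda_E(c_1,c_2)=\frac1{2c_1}\,\mu_E^{-1}\Big(\min\Big\{1,\frac{c_1}{c_2}\Big\}\Big).\tag{1.2}$$
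By Proposition 1.2, $\Lambda\ge\min\{\frac1{2c_1},\frac1{2c_2}\}$. Our results are as follows.

a) Both convergence theorems of [7] hold for steps in any compact subinterval of $(0,\Lambda)$. For variational inequalities in Hilbert spaces, the gain amounts to balancing the constants by Young's inequality. For general bifunctions it cannot be obtained by choosing other constants in $A_2$ (Remark 3.6).

b) The extragradient method fails, for some admissible family, at every constant step above $\Lambda$, provided that $c_1\le c_2$ or $\dim E=\infty$. Hilbert and $L^p$ spaces of dimension at least two are also covered for all $c_1,c_2$.

c) For $c_1<c_2$, Hilbert spaces are exactly the spaces with the largest threshold. The classical restriction is sharp whenever the modulus of smoothness is not of power type.

The examples in b) are nonsmooth and depend on $n$. We do not claim sharpness for smaller classes, such as monotone or constant families, or for the Halpern version. We do not treat the step $\Lambda$ itself.

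Sections 2, 3 and 4 prove a), b) and c), respectively.

## 2. Convergence below the threshold

In this section $\{f_n\}$ is admissible with constants $c_1,c_2$, and
$$0<\alpha\le\lambda_n\le\beta<\Lambda.\tag{2.1}$$

**Algorithm 2.1.**

**Initialize:** Choose $x^0\in E$.

**Step 1:** Let $y^n$ minimize $f_n(x^n,\cdot)+\frac1{2\lambda_n}\phi(\cdot,x^n)$ on $K$.

**Step 2:** Let $z^n$ minimize $f_n(y^n,\cdot)+\frac1{2\lambda_n}\phi(\cdot,x^n)$ on $K$.

**Step 3:** Set $x^{n+1}=z^n$ and repeat.

The minimized functions are coercive, strictly convex and lower semicontinuous, so the steps are well defined. The new point in the next lemma is that $A_2$ is applied at a point between $y^n$ and $z^n$. The rest of the section follows [7].

**Lemma 2.2.** *For any $x^n\in E$, the points of Steps 1 and 2 satisfy, for all $v\in K$,*
$$\phi(v,z^n)+\Big(1-\frac{\lambda_n}{\Lambda}\Big)\big(\phi(y^n,x^n)+\phi(z^n,y^n)\big)\le\phi(v,x^n)+2\lambda_nf_n(y^n,v).\tag{2.2}$$

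*Proof.* We drop the index $n$. The optimality conditions say that, for $v\in K$,
$$\langle v-y,Jx-Jy\rangle\le\lambda\big(f(x,v)-f(x,y)\big),$$
$$\langle v-z,Jx-Jz\rangle\le\lambda\big(f(y,v)-f(y,z)\big).$$
Put $t=2c_1\Lambda\in(0,1]$ and $z_t=y+t(z-y)\in K$. By (1.2), $c_2\phi(z_t,y)\le c_1\phi(z,y)$. By convexity, $f(y,z_t)\le tf(y,z)$. The first optimality condition at $v=z_t$, followed by $A_2$, therefore gives
$$t\langle z-y,Jx-Jy\rangle\le\lambda tf(y,z)+\lambda c_1\big(\phi(y,x)+\phi(z,y)\big).$$
Divide by $t$, add the second optimality condition, and apply (1.1) to both pairings. □

For $x^*\in\Omega$, condition $A_1$ gives $f_n(y^n,x^*)\le0$. Hence $\phi(x^*,z^n)\le\phi(x^*,x^n)$.

**Lemma 2.3.** *Let $\{x^n\}$ be bounded, let $y^n,z^n$ be given by Steps 1 and 2, and let $x^*\in\Omega$. If $\phi(x^*,x^n)-\phi(x^*,z^n)\to0$ along a subsequence, then along it $\|x^n-z^n\|\to0$, and all weak cluster points of that subsequence lie in $\Omega$.*

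*Proof.* All limits are taken along the subsequence. Inequality (2.2) at $v=x^*$ gives $\phi(y^n,x^n)\to0$ and $\phi(z^n,y^n)\to0$. By Proposition 1.1, $y^n-x^n\to0$ and $z^n-x^n\to0$. Thus $\phi(v,z^n)-\phi(v,x^n)\to0$ for every $v\in K$. Now (2.2) gives $\liminf f_n(y^n,v)\ge0$, and $A_5$ applies. □

**Theorem 2.4.** *Let $\{f_n\}$ be admissible and assume (2.1). The sequence $\{x^n\}$ of Algorithm 2.1 is bounded, and all its weak cluster points belong to $\Omega$. It converges weakly if, as in [7, (2.12)],*
$$\liminf_k|\langle p-q,Jp^k-Jq^k\rangle|>0$$
*for all sequences in $K$ with $p^k\rightharpoonup p$, $q^k\rightharpoonup q$ and $p\ne q$.*

*Proof.* For each $x^*\in\Omega$, the sequence $\phi(x^*,x^n)$ is nonincreasing. This gives boundedness, and Lemma 2.3 applies to the whole sequence. If $p,q$ are weak cluster points, then $\phi(p,x^n)-\phi(q,x^n)$ converges, and so does $\langle p-q,Jx^n\rangle$. The additional condition forces $p=q$. □

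**Theorem 2.5.** *Let $\{f_n\}$ be admissible and assume (2.1). Let $u\in E$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If Step 3 is replaced by*
$$x^{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)Jz^n\big),$$
*then $x^n\to P_\Omega u$ in norm.*

*Proof.* By $A_1$, $S(f_n;K)$ is contained in the closed convex set of $x\in K$ with $f_n(y,x)\le0$ for all $y\in K$. Conversely, for such an $x$ and $y_t=x+t(y-x)$ with $0<t\le1$, convexity gives $0=f_n(y_t,y_t)\le tf_n(y_t,y)$. Then $f_n(x,y)\ge0$ by $A_3$. So $\Omega$ is closed and convex.

Put $x^*=P_\Omega u$, $s_n=\phi(x^*,x^n)$ and $t_n=2\langle x^{n+1}-x^*,Ju-Jx^*\rangle$. The function $\xi\mapsto\phi(x^*,J^{-1}\xi)$ is convex with gradient $2(J^{-1}\xi-x^*)$. Therefore
$$s_{n+1}\le\alpha_n\phi(x^*,u)+(1-\alpha_n)\phi(x^*,z^n),\qquad s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n .$$
The first inequality shows that the iterates are bounded. Given the second, a lemma of Saejung and Yotkaew [12] yields $s_n\to0$, provided that $\limsup t_{n_k}\le0$ for every subsequence with $\liminf(s_{n_k+1}-s_{n_k})\ge0$.

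Along such a subsequence, the first inequality gives the hypothesis of Lemma 2.3. Also $x^{n+1}-z^n\to0$, because $Jx^{n+1}-Jz^n\to0$. So all weak cluster points of $\{x^{n_k+1}\}$ lie in $\Omega$, and $\limsup t_{n_k}\le0$ by Proposition 1.1(ii). Proposition 1.1(i) finishes the proof. □

## 3. Failure above the threshold

Write $D=\phi/2$ and
$$\Delta_f(x,w,u)=f(x,u)-f(x,w)-f(w,u).$$
We say that $f$ has *type $(a,b)$* if $\Delta_f(x,w,u)\le aD(w,x)+bD(u,w)$ for all $x,w,u$ in its domain. If $a=2\lambda c_1$ and $b=2\lambda c_2$, this means that $f/\lambda$ satisfies $A_2$. Algorithm 2.1 for $\{f_n/\lambda\}$ with step $\lambda$ coincides with the algorithm for $\{f_n\}$ with step $1$. We therefore work with step $1$.

The examples are built on $K\times K$ and then extended by the following lemma.

**Lemma 3.1.** *Let $K$ be compact and convex. Let $f:K\times K\to\mathbb R$ be bounded, have type $(a,b)$, and satisfy $A_1,A_3,A_4$ on $K$. Suppose that a continuous convex $\pi:K\to\mathbb R$ satisfies*
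$$\pi(u)-\pi(w)\le f(w,u)+\min\{a,b\}D(u,w)\qquad(u,w\in K).\tag{3.1}$$
*Then $f$ extends to a bifunction on $E\times E$ of type $(a,b)$ that satisfies $A_1,A_3,A_4$, with $f(w,u)\le-1$ for $w\notin K$, $u\in K$.*

*Proof.* Let $C\ge1$ bound $|f|$ and $|\pi|$. Set
$$f(w,u)=\begin{cases}\pi(u)-2C,&w\notin K,\ u\in K,\\ 5C-\pi(w),&w\in K,\ u\notin K,\\ 0,&w,u\notin K.\end{cases}$$
Conditions $A_1$ and $A_4$ are immediate. Off the closed set $K$, the function $f(\cdot,u)$ is a constant not exceeding its values on $K$. This gives $A_3$.

Consider $\Delta_f(x,w,u)$. If only $u$, or only $x$, lies outside $K$, the required bound follows from (3.1). If only $w$ lies outside, then $\Delta_f=f(x,u)-3C+\pi(x)-\pi(u)\le0$. If only $w$ lies inside, then $\Delta_f=-3C$. In the remaining cases with a point outside $K$, $\Delta_f=0$. □

In the first example, Step 1 always reaches a solution and Step 2 returns almost to the starting point.

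**Proposition 3.2.** *Let $0<a<1$ and $b\mu(a)>a$. There are a segment $K$, an admissible family of type $(a,b)$, and $x^0\in K$ such that Algorithm 2.1 with step $1$ converges to a point that solves none of the problems.*

*Proof.* Note that $b>1>a$.

*Step 1: the segment.* Choose $y\in E$ and $h\ne0$ so that $\delta(u)=D(y+uh,y)$ satisfies $b\delta(a)>a\delta(1)$. Identify $u\ge0$ with $y+uh$. Then
$$D(u,w)=\delta(u)-\delta(w)-\delta'(w)(u-w),$$
and $\delta'$ is an increasing homeomorphism of $[0,\infty)$. In particular, $D(u,w)$ increases when either argument moves away from the other.

Take $\omega>0$ with $\delta'(\omega)=b\delta'(a)$. Convexity gives, for all $u\ge0$,
$$\delta'(\omega)u-b\delta(u)\le a\delta'(\omega)-b\delta(a)<a\big(\delta'(\omega)-\delta(1)\big)\le aD(0,\omega).$$
Replace $h$ by $\omega h$, and put $K=[0,1]$ and $p=\delta'(1)$. Then $pu-b\delta(u)<aD(0,1)$ on $K$. By compactness, this remains true with $D(0,\theta)$ in place of $D(0,1)$ for some $\theta\in(0,1)$. Define
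$$\tau=aD(0,\theta)/p\in(0,\theta),\qquad H(u)=p(u-\tau)_+ .$$
By compactness again, there is $\eta\in(0,\tau)$ with
$$H(u)\le bD(u,w)\qquad(u\in K,\ 0\le w\le\eta).\tag{3.2}$$

*Step 2: the bifunctions.* Let $B(w)=0$ for $w\le\tau$ and $B(w)=\int_\tau^wD(\tau,v)\,dv$ for $w\ge\tau$. Choose $\kappa\in(0,a]$ so that
$$\kappa':=2\kappa D(\tau,1)\le\min\{p,\ aD(\tau,\eta)\}.$$
Then
$$\kappa'(u-\tau)_+\le aD(u,w)\qquad(u\in K,\ 0\le w\le\eta).\tag{3.3}$$

Put $t_n=\theta+2^{-n}(1-\theta)$ and fix $n$. Let $A$ be the continuous function that equals $\kappa B$ on $[0,t_{n+1}]$, equals $p$ on $[t_n,1]$, and is affine in between, with slope $L$. It is nondecreasing, takes values in $[0,p]$, and is positive exactly on $(\tau,1]$. Set
$$g(u)=(p+L)(u-t_{n+1})_+,\qquad \pi(u)=g(u)+\kappa'(u-\tau)_+,\qquad G=g+H.$$
Almost everywhere, $A+A'\le\pi'\le G'$. Hence, for $u\le w\le w'$ in $K$,
$$A(w')(w'-u)-A(w)(w-u)\le\pi(w')-\pi(w)\le G(w')-G(w).\tag{3.4}$$
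Define
$$q(w,u)=\begin{cases}A(w)(u-w),&u\le w,\\ G(u)-G(w),&u\ge w,\end{cases}$$
and
$$f_n(w,u)=\begin{cases}q(w,u),&w\ge\eta,\\ q(w,u)-H(u)=g(u),&w<\eta.\end{cases}$$

The right derivative of $G$ at $w<1$ is at least $A(w)$, so $A_4$ holds. Condition $A_3$ holds because $q$ is continuous and $H(u)\ge0$ is subtracted on a relatively open set of $w$. If $f_n(u,w)>0$, then $w>\max\{u,\tau\}$, so $f_n(w,u)<0$. This is $A_1$. Moreover, $S(f_n;K)=[0,\tau]$.

*Step 3: the type.* We first show that
$$\Delta_q(x,w,u)\le aD(w,x).\tag{3.5}$$

- If $x\le w\le u$, then $\Delta_q=0$.
- If $u\le w\le x$, then $\Delta_q=(A(x)-A(w))(u-w)\le0$.
- If $w\ge m:=\max\{x,u\}$, then $\Delta_q=A(w)(w-u)-A(m)(m-u)-G(w)+G(m)\le0$ by (3.4).
- If $w\le m:=\min\{x,u\}$, then $\Delta_q=A(x)(m-w)-G(m)+G(w)\le A(x)(\tau-w)_+$, because $G'\ge p$ beyond $\tau$.

The last bound is positive only when $w<\tau<x$. If moreover $x\le\theta$, it is at most $\kappa D(\tau,x)\le aD(w,x)$. If $x>\theta$, it is at most
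$$p(\tau-w)\le a\big(D(0,\theta)-\delta'(\theta)w\big)\le aD(w,\theta)\le aD(w,x).$$
This proves (3.5).

If $x,w\ge\eta$, then $\Delta_{f_n}=\Delta_q$. If $w<\eta$, then $H(w)=0$ and $\Delta_{f_n}\le\Delta_q+H(u)$, so (3.2) applies. If $x<\eta\le w\le u$, then $\Delta_{f_n}\le\Delta_q$. Finally, if $x<\eta\le w$ and $u<w$, then (3.4) and (3.3) give
$$\Delta_{f_n}=g(u)-g(w)+A(w)(w-u)\le\kappa'(w-\tau)_+\le aD(w,x).$$
So $f_n$ has type $(a,b)$.

Inequality (3.1) follows from (3.4) when $w\ge\eta$ and from (3.3) when $w<\eta$. Extend $f_n$ by Lemma 3.1. For every $n$ we have $f_n(w,0)\le-1$ off $K$ and
$$f_n(w,0)\le-\kappa wB(\min\{w,\theta\})\qquad\text{on }K.$$
The right side is continuous, independent of $n$, and negative for $w>\tau$. Since $K$ is compact, $A_5$ follows.

*Step 4: the iterates.* Start from $x^0=t_0=1$ and suppose that $x^n=t_n$. The convex function $f_n(t_n,\cdot)+D(\cdot,t_n)$ has right derivative $p-\delta'(t_n)\ge0$ at $0$. So $y^n=0$.

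Next, $g+D(\cdot,t_n)$ has negative left derivative and positive right derivative at $t_{n+1}$. So $x^{n+1}=t_{n+1}$. Thus $x^n\to\theta\notin[0,\tau]$. □

The second example needs a plane on which $D$ is nearly Euclidean. Let $|\cdot|$ be the Euclidean norm. We say that $E$ has *property (Q)* if, for every compact $C\subset\mathbb R^2$ and $\varepsilon>0$, there is an injective affine map $T:\mathbb R^2\to E$ with
$$\big|D(Tu,Tw)-\tfrac12|u-w|^2\big|\le\varepsilon\qquad(u,w\in C).$$

**Lemma 3.3.** *Property (Q) holds if $\dim E=\infty$. It also holds if the restriction of $\|\cdot\|^2$ to some two-dimensional subspace has, at some point $e$, a second order Taylor expansion with positive definite quadratic part. This includes Hilbert and $L^p$ spaces of dimension at least two.*

*Proof.* In the first case, Dvoretzky's theorem [3] provides linear injections $T_m:\mathbb R^2\to E$ with $\|T_mu\|\to|u|$. In the second, take $T_mu=me+Lu$, where the linear map $L$ normalizes the quadratic part.

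In both cases, after subtracting affine functions, the differentiable convex functions $\frac12\|T_mu\|^2$ converge pointwise to $\frac12|u|^2$. Such convergence is uniform on compact sets, for the functions and for their gradients [11, Theorems 10.8 and 25.7]. This gives (Q). □

**Proposition 3.4.** *Let $E$ have property (Q), and let $a>1$, $b>0$. There are a triangle $K$, an admissible family of type $(a,b)$, and $x^0\in K$ such that Algorithm 2.1 with step $1$ alternates between two points that solve none of the problems.*

*Proof.* *Step 1: a function of two real variables.* Put $\kappa=\min\{\frac{a-1}{10},\frac18\}$ and $a_0=1+8\kappa$. For $S\ge7$, let
$$\omega=S^{-2},\qquad \eta=\frac{\frac12+2\kappa}{S+a_0},\qquad \sigma(r)=S+a_0r,\qquad k(r)=\kappa+(S+\kappa)r+\tfrac12a_0r^2 .$$
Fix $S$ so large that $k>0$ on $I=[-\omega,1]$, $a_0\eta^2\le2\kappa$, and $S\eta>\frac12+\eta+\omega$. On $I$ we have $2\le\sigma\le2S$ and $\omega\sigma\le1$. For $r,t\in I$, define
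$$\Phi(r,t)=\max\{2S(t-r),\ \sigma(r)(t-r),\ -k(r)\}.$$
This function has the sign of $t-r$. We claim that, with $d=(r-r')_+$,
$$\Phi(r,t)-\Phi(r,r')-\Phi(r',t)\le\max\{0,\tfrac12a_0d^2-\kappa d\}.\tag{3.6}$$

If $r\le r'$, this holds because $\Phi(\cdot,t)$ is $2S$-Lipschitz and $\Phi(r,r')=2S(r'-r)$. Let $r>r'$, and suppose first that $\Phi(r,t)=m(t-r)$ with $m\in\{2S,\sigma(r)\}$. Then $\Phi(r,r')\ge m(r'-r)$. Also $\Phi(r',t)\ge m(t-r')$, since $\sigma(r')\le m\le2S$. So the left side of (3.6) is nonpositive. Otherwise $\Phi(r,t)=-k(r)$, and the left side is at most
$$-k(r)+\sigma(r)d+k(r')=\tfrac12a_0d^2-\kappa d .$$
This proves (3.6).

Our choices give $\sigma(1)(1-\eta)=k(1)$ and $\sigma(\eta)\eta\le k(\eta)$. Hence
$$\begin{aligned}\Phi(1,\eta)&=-k(1),&\Phi(1,t)-\Phi(1,\eta)&\ge\sigma(1)(t-\eta)_+,\\ \Phi(\eta,0)&=-\sigma(\eta)\eta,&\Phi(\eta,t)-\Phi(\eta,0)&\ge\sigma(\eta)t.\end{aligned}\tag{3.7}$$

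*Step 2: a long Euclidean triangle.* For $R\ge1$, let $K\subset\mathbb R^2$ be the triangle with vertices $x=(1,0)$, $z=(0,0)$ and $x^*=(\frac12,R)$. Put $y=(\eta,0)$ and
$$s(u)=u_1-(\tfrac12+\omega)u_2/R,\qquad F(w,u)=\Phi(s(w),s(u)).$$
The function $s$ maps $K$ onto $I$ and has $x^*$ as its only minimizer. On $K$,
$$0\le u_1-s(u)\le\min\{u_2/R,\ \tfrac12+\omega\},\qquad s(u)\ge-\omega u_2/R.\tag{3.8}$$
For $(v,v')=(x,y)$ and $(v,v')=(y,z)$, put
$$e_v(u)=F(v,v')+(u-v')\cdot(v-v').$$
Let $c=\frac14\min\{\kappa,b\}$. We show that, for large $R$ and all $u\in K$,
$$e_v(u)<0\ \text{ if }s(u)\le s(v),\qquad\quad e_v(u)-F(v,u)<c|u-v|^2 .\tag{3.9}$$

For the first assertion, $e_x\le1-k(1)<0$. If $s(u)\le\eta$, then $e_y(u)\le-S\eta+\eta+\frac12+\omega<0$.

For the second, (3.7) and (3.8) give, for both pairs,
$$e_v(u)-F(v,u)\le 2u_2/R-\big(s(u)-s(v')\big)_+ .$$
Since $|\nabla s|^2\le2$, we have $|u-v|^2\ge\frac12u_2^2+\frac14(s(u)-s(v))^2$. Also $2u_2/R\le\frac c2u_2^2+\frac2{cR^2}$. Thus
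$$c|u-v|^2-e_v(u)+F(v,u)\ge\frac c4\big(s(u)-s(v)\big)^2+\big(s(u)-s(v')\big)_+-\frac2{cR^2}.$$
As $s(v)>s(v')$, the sum of the first two terms on the right has a positive lower bound independent of $u$ and $R$. Fix $R$ so large that (3.9) holds and $a_0|\nabla s|^2\le a_0+\kappa$.

*Step 3: transfer to $E$.* Identify $K$ with its image under a map $T$ from (Q), with a small error $\varepsilon$. For the same two pairs put
$$\ell_v(u)=F(v,v')+\langle u-v',Jv-Jv'\rangle .$$
By (1.1), $|\ell_v-e_v|\le3\varepsilon$ on $K$. By (3.9) and compactness, for small $\varepsilon$ we have $\ell_v(u)<0$ whenever $s(u)\le s(v)$, and
$$\ell_v(u)-F(v,u)\le c|u-v|^2-(\kappa+b)\varepsilon\le\kappa D(w,v)+bD(u,w)\qquad(u,w\in K).\tag{3.10}$$

We also require $(a_0+\kappa)\varepsilon\le\kappa^2$. If $v,w,u\in K$ are arbitrary and $\Delta_F(v,w,u)>0$, then (3.6) gives $s(v)-s(w)>\kappa$. In that case
$$\Delta_F(v,w,u)\le\tfrac12(a_0+\kappa)|v-w|^2-\kappa^2\le(a_0+\kappa)D(w,v).\tag{3.11}$$

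Define
$$f(v,\cdot)=\begin{cases}\max\{F(v,\cdot),\ell_v\},&v\in\{x,y\},\\ F(v,\cdot),&\text{otherwise}.\end{cases}$$
Since $f\ge F$ and $a_0+2\kappa\le a$, inequalities (3.10) and (3.11) show that $f$ has type $(a,b)$.

The value $f(w,u)$ has the sign of $s(u)-s(w)$. So $A_1$ holds and $S(f;K)=\{x^*\}$. Each $f(w,\cdot)$ is a maximum of finitely many affine functions, which gives $A_4$. Each $f(\cdot,u)$ is a continuous function raised at no more than two points, which gives $A_3$. Extend $f$ by Lemma 3.1, with $\pi(u)=2S\,s(u)$.

*Step 4: the cycle.* For both pairs, $v'$ minimizes $\ell_v+D(\cdot,v)$, and $f(v,\cdot)\ge\ell_v$ on $K$ with equality at $v'$. Hence Steps 1 and 2 of the algorithm, started at $x$, produce $y$ and $z$.

The reflection $u_1\mapsto1-u_1$ preserves $K$, fixes $x^*$, and exchanges $x$ and $z$. Repeating the construction in reflected coordinates, with the same $T$, gives a bifunction $\tilde f$ with $S(\tilde f;K)=\{x^*\}$ whose iteration takes $z$ to $x$.

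Let $\{f_n\}$ alternate between $f$ and $\tilde f$, and take $x^0=x$. The functions $f(\cdot,x^*)$ and $\tilde f(\cdot,x^*)$ are upper semicontinuous, negative on $K\setminus\{x^*\}$, and at most $-1$ off the compact set $K$. This gives $A_5$. □

**Theorem 3.5.** *Suppose that $c_1\le c_2$, or that $E$ has property (Q), as every infinite-dimensional $E$ does. Let $\lambda>\Lambda_E(c_1,c_2)$. Then there are a segment or triangle $K$, an admissible family with constants $c_1,c_2$, and $x^0\in K$ such that no weak cluster point of Algorithm 2.1 with $\lambda_n\equiv\lambda$ solves any of the problems.*

*Proof.* Put $a=2\lambda c_1$ and $b=2\lambda c_2$. If $c_1>c_2$, then $a>1$ and Proposition 3.4 applies.

Let $c_1\le c_2$. Then $b>1$. If $a<1$, we have $\mu(a)>\mu(2c_1\Lambda)=a/b$, so Proposition 3.2 applies. If $a\ge1$, choose $a'\in(1/b,1)$. Then $b\mu(a')\ge ba'^2>a'$, and Proposition 3.2 gives a family of type $(a',b)$, hence of type $(a,b)$.

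In each case, divide the bifunctions by $\lambda$. □

**Remark 3.6.** The range (2.1) cannot be recovered from the classical rule by changing the constants. Take $E=\mathbb R$, $\delta(u)=u^2/2$, $0<a<1$ and $b=2/a$ in the construction of Proposition 3.2. Then $\eta<\tau<a/2$ and $\Delta_{f_n}(\eta,0,2\tau)=\tau$. If $f_n$ also has type $(a',b')$, it follows that $\tau\le\frac52\tau^2\max\{a',b'\}$. So for any valid constants, the classical rule allows only steps below $5a/4$, which is arbitrarily small. For the same family, Theorem 2.4 allows every constant step below $1/\sqrt2$.

## 4. The threshold and the geometry of the space

For $c_1\ge c_2$, formula (1.2) gives $\Lambda=\frac1{2c_1}$ in every space. For $c_1<c_2$, the value depends on the norm. Recall the modulus of smoothness
$$\rho_E(t)=\sup\big\{\tfrac12(\|y+th\|+\|y-th\|)-1:\ \|y\|=\|h\|=1\big\}.$$

**Theorem 4.1.** *Let $c_1<c_2$. Then*
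$$\frac1{2c_2}\le\Lambda_E(c_1,c_2)\le\frac1{2\sqrt{c_1c_2}} .$$

*(i) The upper bound is attained if and only if $E$ is a Hilbert space.*

*(ii) The lower bound is attained if there is no $\gamma>1$ with $\rho_E(t)=O(t^\gamma)$ as $t\to0$.*

*(iii) Let $E$ be an $L^p$ space of dimension at least two, $1<p<\infty$, and put $\gamma=\min\{p,2\}$. There is $k_p>0$, depending only on $p$, such that*
$$k_p\,c_1^{1/\gamma-1}c_2^{-1/\gamma}\le\Lambda_E(c_1,c_2)\le\tfrac12\,c_1^{1/\gamma-1}c_2^{-1/\gamma}.$$

*Proof.* The general bounds follow from $t^2\le\mu(t)\le t$.

(i) In a Hilbert space, $\mu(t)=t^2$. Conversely, suppose that $\mu(t)=t^2$ for one $t\in(0,1)$. Then, as $m\to\infty$,
$$\phi(y+h,y)\le t^{2m}\phi(y+t^{-m}h,y)=\phi(t^my+h,t^my)\longrightarrow\|h\|^2 .$$
Adding the resulting inequalities for $h$ and $-h$ gives
$$\|y+h\|^2+\|y-h\|^2\le2\|y\|^2+2\|h\|^2.$$
Replacing $(y,h)$ by $(y+h,y-h)$ gives the reverse inequality. So the parallelogram law holds.

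(ii) If the lower bound is not attained, then $\mu(t_0)=t_0^\gamma$ for some $t_0\in(0,1)$ and $\gamma>1$. By Proposition 1.2, $\mu(t)\le(t/t_0)^\gamma$ for all $t$. For unit vectors $y,h$, put $m=\frac12(\|y+th\|+\|y-th\|)$. Then
$$4(m-1)\le2m^2-2\le\phi(y+th,y)+\phi(y-th,y)\le6\mu(t).$$
Hence $\rho_E(t)=O(t^\gamma)$.

(iii) It suffices to prove $t^\gamma\le\mu(t)\le C_pt^\gamma$. For $p\ge2$ the lower bound is in Proposition 1.2. For $p<2$, take disjointly supported unit vectors $y,h$. Then $\phi(y+sh,y)=(1+s^p)^{2/p}-1$, and letting $s\downarrow0$ gives $\mu(t)\ge t^p$.

For the upper bound we may assume $\|y\|=1$. Write $\asymp$ for equivalence up to constants depending on $p$. We use the standard scalar estimate
$$|\xi+\zeta|^p-|\xi|^p-p|\xi|^{p-1}\operatorname{sgn}(\xi)\,\zeta\asymp(|\xi|+|\zeta|)^{p-2}\zeta^2 .\tag{4.1}$$
First let $\|h\|\le3$, and put $z=y+h$ and $r=\|z\|\le4$. The integral of the left side of (4.1), with $\xi=y$ and $\zeta=h$, equals
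$$\big(r^p-1-p(r-1)\big)+p\big(r-\langle z,Jy\rangle\big).$$
This is equivalent to $(r-1)^2+2(r-\langle z,Jy\rangle)=\phi(z,y)$. Thus
$$\phi(y+h,y)\asymp\int(|y|+|h|)^{p-2}h^2 .$$
Replacing $h$ by $th$ multiplies the integrand by at most $t^\gamma$. So $\phi(y+th,y)\le Ct^\gamma\phi(y+h,y)$.

Now let $\|h\|=3m$ with $m>1$. Then $\phi(y+h,y)\ge(3m-2)^2\ge m^2$. If $tm\le1$, the previous case applied to $h/m$ gives $\phi(y+th,y)\le25C(tm)^\gamma$. If $tm>1$, then $\phi(y+th,y)\le(3tm+2)^2\le25t^2m^2$. Both bounds are at most a constant times $t^\gamma m^2$. □

**Remark 4.2.** Case (ii) does occur. The norm $\sum_{k\ge1}2^{-k}\|\cdot\|_{1+1/k}$ on $\mathbb R^2$ is smooth and strictly convex. Testing at the two coordinate vectors shows that its modulus of smoothness is not $O(t^\gamma)$ for any $\gamma>1$. The $\ell_2$-sum of this plane and $\ell_2$ is uniformly convex, uniformly smooth and infinite-dimensional. In that space the bound $\min\{\frac1{2c_1},\frac1{2c_2}\}$ of [7] is the exact threshold for all $c_1,c_2$.
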